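# A short convergence proof for two subgradient extragradient algorithms without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Huang and Zhang proposed two subgradient extragradient algorithms for variational inequalities in $\mathbb R^n$ whose dual problem is solvable. They proved convergence of the whole sequence to a solution, using a self-adaptive step-size for Lipschitz continuous mappings and an Armijo line search for continuous mappings. We give a short common proof of both theorems, with the same algorithms, parameters and assumptions. The descent estimate comes from the sign of one inner product, and one lemma on rejected step-sizes gives both termination of the line search and optimality of the limit. A short addition shows that the self-adaptive algorithm also converges when the mapping is only continuous with at most linear growth, provided again that the dual problem is solvable.

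**Keywords** Nonmonotone variational inequality · Subgradient extragradient algorithm · Fejér monotonicity · Self-adaptive step-size · Armijo line search

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous. The variational inequality VI$(F,C)$ asks for a point of

$$S:=\{x^*\in C:\ \langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in C\},$$

and its dual asks for a point of

$$S_D:=\{x^*\in C:\ \langle F(x),x-x^*\rangle\ge0\ \ \forall x\in C\}.$$

The extragradient algorithm [1] and the subgradient extragradient algorithm [2] were designed for monotone mappings, for which $S=S_D$. If only $S_D\ne\emptyset$ is assumed, the usual estimates give a subsequence converging to a solution, as in Konnov [3]. Ye and He [4] obtained convergence of the whole sequence by retaining all the half-spaces generated during the iteration. Later algorithms [5–7] reduced the cost of the resulting projection.

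Chen, Huang and Zhang [8] added to the subgradient extragradient step a projection onto the most violated of the stored half-spaces. Their algorithm ISEGS uses a self-adaptive step-size of the type in Liu and Yang [9]. Their algorithm ISEGA uses a line search of the type in [10–12]. Assuming $S_D\neq\emptyset$, they proved that ISEGS converges to a solution if $F$ is Lipschitz continuous, and that ISEGA does so if $F$ is continuous [8, Theorems 3.1 and 3.3]. We know of no other proof of these two theorems.

We reprove both. We keep the strategy of [4, 8], which is to show that the iterates are Fejér monotone with respect to a set containing one of their cluster points. Compared with [8], the argument is simpler in three respects.

1. The subgradient extragradient displacement is a nonnegative combination of the normals of two half-spaces whose boundaries share a point. This observation replaces the two chains of estimates in [8, Lemmas 3.4 and 3.6].
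2. The self-adaptive step-size fails the Armijo test only finitely often, so one convergence argument serves both algorithms. Convergence of the step-sizes, and the lemma on perturbed sequences used to prove it, are not needed.
3. One lemma on rejected step-sizes shows both that the line search terminates and that vanishing step-sizes lead to a solution. It needs neither separate treatment of feasible and infeasible points nor the monotonicity of $t\mapsto\|x-\Pi_C(x-tF(x))\|/t$.

The first observation exhibits the step as a hybrid proximal extragradient step of Solodov and Svaiter [13], and the resulting estimate is theirs. Monteiro and Svaiter [14] treated Korpelevich's algorithm in that framework. Comparing two projections by nonexpansiveness is also a known device; see Nemirovski [15]. The limiting argument for rejected step-sizes is of the kind used by Tseng [11], and Dang and Lan [16] have analyzed a line search without the monotonicity property in item 3. Our contribution is to combine these ideas into a short proof for the algorithms of [8].

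Section 2 recalls the facts about projections that we use. Section 3 proves the two convergence theorems and the complexity bounds. Section 4, on which Sect. 3 does not depend, weakens the Lipschitz assumption for ISEGS.

## 2 Preliminaries

Let $\Pi_D$ be the metric projection onto a nonempty closed convex set $D\subset\mathbb R^n$. The following textbook facts are the only results that we quote.

**Lemma 2.1** [17] *Let $u,v\in\mathbb R^n$.*

(i) *$v=\Pi_D(u)$ if and only if $v\in D$ and $\langle u-v,p-v\rangle\le0$ for all $p\in D$.*

(ii) *$\Pi_D$ is nonexpansive, and $\|\Pi_D(u)-p\|^2+\|\Pi_D(u)-u\|^2\le\|u-p\|^2$ for all $p\in D$.*

(iii) *If $D=\{x:\langle a,x-y\rangle\le0\}$, where $a=0$ is allowed, then $\Pi_D(u)=u-sa$ for some $s\ge0$.*

By (i), for any $t>0$ we have $x\in S$ if and only if $x=\Pi_C(x-tF(x))$. We also need a limiting form of this criterion.

**Lemma 2.2** *Let $t_j>0$ and $w^j=\Pi_C(u^j-t_jF(u^j))$. If $u^j\to u$, $w^j\to u$ and $(u^j-w^j)/t_j\to0$, then $u\in S$.*

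*Proof* Since $C$ is closed, $u\in C$. For $c\in C$, Lemma 2.1(i) gives $\langle F(u^j)-(u^j-w^j)/t_j,\ c-w^j\rangle\ge0$. Let $j\to\infty$. □

**Definition 2.1** Let $\sigma\in(0,1)$. A step-size $t>0$ is *$\sigma$-admissible at $x$* if

$$t\|F(x)-F(w)\|\le\sigma\|x-w\|,\qquad\text{where } w=\Pi_C(x-tF(x)).$$

## 3 Main results

Besides the continuity of $F$, both algorithms require the following.

**Condition 3.1** *$S_D\ne\emptyset$.*

### 3.1 ISEGS for Lipschitz continuous mappings

**Condition 3.2** *$F$ is Lipschitz continuous on $\mathbb R^n$ with some constant $L>0$.*

**Algorithm 3.1** (ISEGS [8])

**Step 1.** Take $x^0\in\mathbb R^n$, $\tau\in(0,1)$, $\lambda_0>0$ and a summable sequence $\varepsilon_k\ge0$. Put $k=0$.

**Step 2.** Put $y^k=\Pi_C(x^k-\lambda_kF(x^k))$. Stop if $x^k=y^k$ or $F(y^k)=0$.

**Step 3.** Put

$$a^k=x^k-\lambda_kF(x^k)-y^k,\qquad T_k=\{x:\langle a^k,x-y^k\rangle\le0\},\qquad z^k=\Pi_{T_k}(x^k-\lambda_kF(y^k)).$$

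**Step 4.** Put

$$h_k(x)=\frac{\langle F(y^k),x-y^k\rangle}{\|F(y^k)\|},\qquad H_k=\{x:h_k(x)\le0\}.$$

Choose $i_k\in\arg\max_{0\le j\le k}h_j(z^k)$ and put $x^{k+1}=\Pi_{H_{i_k}}(z^k)$.

**Step 5.** Put

$$\lambda_{k+1}=\min\Big\{\lambda_k+\varepsilon_k,\ \tau\frac{\|x^k-y^k\|}{\|F(x^k)-F(y^k)\|}\Big\},\tag{3.1}$$

where the quotient is $+\infty$ if its denominator vanishes. Increase $k$ by one and repeat from Step 2.

**Remark 3.1** If the algorithm stops, then $y^k\in S$, so it suffices to study infinite runs. All step-sizes are positive and at most $\bar\lambda:=\lambda_0+\sum_k\varepsilon_k$. Since every $y^k$ lies in $C$,

$$S_D\subset\Omega:=C\cap\bigcap_{k\ge0}H_k .$$

**Lemma 3.1** *Under Condition 3.2, $\inf_k\lambda_k>0$. Moreover, for each $\sigma\in(\tau,1)$, the step-size $\lambda_k$ is $\sigma$-admissible at $x^k$ for all large $k$.*

*Proof* Let $B$ be the set of $k$ for which $\lambda_k$ is not $\sigma$-admissible at $x^k$. By (3.1), $\lambda_{k+1}-\lambda_k\le\varepsilon_k$ for every $k$, and $\lambda_{k+1}-\lambda_k\le-(1-\tau/\sigma)\lambda_k$ for $k\in B$. Summing and using the positivity of the step-sizes, we get

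$$(1-\tau/\sigma)\sum_{k\in B}\lambda_k\le\bar\lambda.\tag{3.2}$$

Condition 3.2 and (3.1) give $\lambda_k\ge\min\{\lambda_0,\tau/L\}$ by induction. Hence $B$ is finite. □

The next two lemmas concern Steps 2–4 with *arbitrary* positive step-sizes.

**Lemma 3.2** *For every $p\in C\cap H_0\cap\dots\cap H_k$,*

$$\|z^k-y^k\|\le\lambda_k\|F(x^k)-F(y^k)\|,\tag{3.3}$$

$$\|x^{k+1}-p\|^2+\|x^{k+1}-z^k\|^2\le\|x^k-p\|^2-\|x^k-y^k\|^2+\|z^k-y^k\|^2.\tag{3.4}$$

*Proof* By Lemma 2.1(i), $C\subset T_k$ and $y^k=\Pi_{T_k}(x^k-\lambda_kF(x^k))$. Thus (3.3) follows from the nonexpansiveness of $\Pi_{T_k}$.

By Lemma 2.1(iii), $x^k-z^k=\lambda_kF(y^k)+sa^k$ with $s\ge0$. As $p\in H_k\cap T_k$, this gives $\langle x^k-z^k,p-y^k\rangle\le0$, which is the same as

$$\|z^k-p\|^2-\|x^k-p\|^2\le\|z^k-y^k\|^2-\|x^k-y^k\|^2.$$

Finally, $p\in H_{i_k}$, so the left side of (3.4) is at most $\|z^k-p\|^2$ by Lemma 2.1(ii). □

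**Lemma 3.3** *Let Condition 3.1 hold. Suppose that, for some $\sigma\in(0,1)$, the step-size $\lambda_k$ is $\sigma$-admissible at $x^k$ for all large $k$. Then $\{x^k\}$ and $\{y^k\}$ converge to the same point.*

*Proof* At an admissible step, (3.3) gives $\|z^k-y^k\|\le\sigma\|x^k-y^k\|$, and then (3.4) gives

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(1-\sigma^2)\|x^k-y^k\|^2-\|x^{k+1}-z^k\|^2\qquad(p\in\Omega).\tag{3.5}$$

Since $\Omega\ne\emptyset$, it follows that

$$\|x^k-p\|\text{ converges for each }p\in\Omega,\qquad x^k-y^k\to0,\quad z^k-y^k\to0,\quad x^{k+1}-z^k\to0.\tag{3.6}$$

So $\{x^k\}$ is bounded, and $x^k,y^k,z^k$ tend to a common point $\bar x\in C$ along some subsequence. Each $h_j$ is 1-Lipschitz and $h_{i_k}(x^{k+1})\le0$. Hence, for $k\ge j$,

$$h_j(z^k)\le h_{i_k}(z^k)\le\|z^k-x^{k+1}\|.$$

Passing to the limit along the subsequence gives $h_j(\bar x)\le0$ for every $j$, that is, $\bar x\in\Omega$. By (3.6), $\|x^k-\bar x\|$ converges, and its limit must be $0$. Then $y^k\to\bar x$ as well. □

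**Theorem 3.1** ([8, Theorem 3.1]) *Under Conditions 3.1 and 3.2, every infinite sequence $\{x^k\}$ produced by Algorithm 3.1 converges to a point of $S$.*

*Proof* By Lemmas 3.1 and 3.3, $x^k$ and $y^k$ tend to a common point $\bar x$, and $\inf_k\lambda_k>0$. Thus $(x^k-y^k)/\lambda_k\to0$, and Lemma 2.2 gives $\bar x\in S$. □

### 3.2 ISEGA for continuous mappings

Condition 3.2 is not assumed in this subsection.

**Algorithm 3.2** (ISEGA [8]) Take $x^0\in\mathbb R^n$, $\eta,\sigma\in(0,1)$ and $\mu>0$. For $k=0,1,\dots$, let $\lambda_k$ be the first of the numbers $\mu,\mu\eta,\mu\eta^2,\dots$ that is $\sigma$-admissible at $x^k$, and perform Steps 2–4 of Algorithm 3.1.

The following lemma says that arbitrarily small step-sizes can be rejected only near a solution.

**Lemma 3.4** *Let $u^j\to u$ and $0<t_j\to0$. If, for every $j$, the step-size $t_j$ is not $\sigma$-admissible at $u^j$, then $u\in S$.*

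*Proof* The points $w^j=\Pi_C(u^j-t_jF(u^j))$ tend to $\Pi_C(u)$ and satisfy

$$\sigma\,\frac{\|u^j-w^j\|}{t_j}<\|F(u^j)-F(w^j)\|.$$

The right side is bounded and $t_j\to0$, so $w^j\to u$. But then the right side tends to $0$, and Lemma 2.2 applies. □

**Theorem 3.2** ([8, Theorem 3.3]) *Let $F$ be continuous and let Condition 3.1 hold. Then every line search in Algorithm 3.2 terminates, and every infinite sequence $\{x^k\}$ produced by the algorithm converges to a point of $S$.*

*Proof* If every $\mu\eta^j$ were rejected at $x^k$, Lemma 3.4 with $u^j\equiv x^k$ would give $x^k\in S$. This is impossible, because at a solution the admissibility test reads $0\le0$.

By Lemma 3.3, $x^k$ and $y^k$ tend to a common point $\bar x$. If $\inf_k\lambda_k>0$, then $\bar x\in S$ by Lemma 2.2. Otherwise $\lambda_k\to0$ along a subsequence on which $\lambda_k<\mu$. For these $k$ the step-size $\lambda_k/\eta$ was rejected at $x^k$, so $\bar x\in S$ by Lemma 3.4. □

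The complexity bounds of [8, Theorems 3.2 and 3.4] follow as well, with slightly smaller constants.

**Corollary 3.1** *Let $x^*\in S_D$. For Algorithm 3.2, put $\theta=\sigma$. For Algorithm 3.1, assume Condition 3.2 and $\bar\lambda L<1$, and put $\theta=\bar\lambda L$. If iterations $0,\dots,k$ are completed, then*

$$\min_{0\le i\le k}\|x^i-y^i\|^2\le\frac{\|x^0-x^*\|^2}{(k+1)(1-\theta^2)}.$$

*Proof* Every $\lambda_i$ is $\theta$-admissible at $x^i$, so Lemma 3.2 gives

$$(1-\theta^2)\|x^i-y^i\|^2\le\|x^i-x^*\|^2-\|x^{i+1}-x^*\|^2.$$

Sum over $i=0,\dots,k$. □

## 4 ISEGS for continuous mappings of linear growth

Inequality (3.2) was obtained without Condition 3.2. This leads to an extension of Theorem 3.1 that is not contained in [8].

**Theorem 4.1** *Let Condition 3.1 hold, and let $F$ be continuous with $\|F(x)\|\le K(1+\|x\|)$ for some $K$ and all $x\in\mathbb R^n$. Then every infinite sequence $\{x^k\}$ produced by Algorithm 3.1 converges to a point of $S$.*

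*Proof* Fix $\sigma\in(\tau,1)$ and $x^*\in S_D$, and let $B$ be as in the proof of Lemma 3.1. Put $b_k=\lambda_k^2$ for $k\in B$ and $b_k=0$ otherwise, and put $e_k=b_k\|F(x^k)-F(y^k)\|^2$. By (3.2), $\sum_k b_k<\infty$. By (3.3),

$$\|z^k-y^k\|^2\le\sigma^2\|x^k-y^k\|^2+e_k\qquad\text{for all }k.\tag{4.1}$$

Since $\|y^k-x^*\|\le\|x^k-x^*\|+\bar\lambda\|F(x^k)\|$, linear growth gives a constant $M$ such that $e_k\le Mb_k(1+\|x^k-x^*\|^2)$. Then (3.4) and (4.1) yield

$$1+\|x^{k+1}-x^*\|^2\le(1+Mb_k)(1+\|x^k-x^*\|^2).$$

Hence $\{x^k\}$ is bounded and $\sum_k e_k<\infty$.

For $p\in\Omega$, (3.4) and (4.1) show that the nonnegative quantity $\|x^k-p\|^2+\sum_{i\ge k}e_i$ decreases at iteration $k$ by at least $(1-\sigma^2)\|x^k-y^k\|^2+\|x^{k+1}-z^k\|^2$. Together with (4.1), this proves (3.6). The rest of the proof of Lemma 3.3 does not use admissibility, so $x^k$ and $y^k$ tend to a common point $\bar x$.

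If $\inf_k\lambda_k>0$, then $\bar x\in S$ by Lemma 2.2. Otherwise $\lambda_{k+1}<\lambda_k$ for infinitely many $k$. For these $k$, (3.1) gives

$$\tau\,\frac{\|x^k-y^k\|}{\lambda_k}<\|F(x^k)-F(y^k)\|\to0,$$

and Lemma 2.2 applies along this subsequence. □

## 5 Conclusion

When $S_D\ne\emptyset$, the convergence of ISEGS for Lipschitz continuous mappings and of ISEGA for continuous mappings on $\mathbb R^n$ follows from one descent inequality and one compactness argument. The step-size rule serves only to provide admissible steps and to identify the limit as a solution. For ISEGS, Lipschitz continuity can be replaced by continuity and at most linear growth. We make no claim about ISEGS for continuous mappings of faster growth.
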